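# Fluctuations of a viscosity splitting algorithm in finite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved strong convergence of a viscosity forward-backward algorithm. We ask how many jumps of size $\varepsilon$ its iterates can make in $\mathbb R^d$. For every admissible choice of control sequences, we construct a smooth convex minimization problem and a linear contraction for which a single orbit makes at least $\varepsilon^{-cd^{1/3}}$ jumps for all small $\varepsilon$. For viscosity parameters $(n+1)^{-\rho}$, $0<\rho<1$, with constant step size and relaxation, every orbit makes $O(\varepsilon^{-c'\sqrt d})$ jumps. Here $c$ and $c'$ are absolute constants. The gap between the exponents remains open, and we relate it to the approximate rank of the greater-than matrix.

**Keywords:** viscosity approximation; splitting algorithm; fluctuation; lower bound; approximate rank

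## 1 Introduction; preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and *$\beta$-contractive* if it is $\beta$-Lipschitz with $\beta\in(0,1)$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Let $S$ be nonexpansive, $f$ be $\beta$-contractive, $A$ be $\alpha$-inverse-strongly monotone, and $B$ be maximal monotone with domain in $C$. Suppose that the set $\Omega$ of fixed points of $S$ that are zeros of $A+B$ is nonempty. Combining viscosity approximation [1] with forward-backward splitting [2], Zhang [3] studied the process $x_1\in C$,
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S(I+r_nB)^{-1}(y_n-r_nAy_n).\end{cases}\tag{1.1}$$
We call the control sequences *admissible* if $\alpha_n,\beta_n\in(0,1)$ and

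- (a) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (b) $\sup_n\beta_n<1$;
- (c) $0<\inf_nr_n\le\sup_nr_n<2\alpha$.

For $S=I$, these conditions give strong convergence [3, Theorem 2.4]. For general $S$, Zhang also assumes $\liminf\beta_n>0$ and $\sum|r_{n+1}-r_n|<\infty$ [3, Theorem 2.1].

Uniform rates of convergence are not available in this generality. Suzuki [4] reduced the convergence of viscosity methods to the case of constant $f$, and Kohlenbach and Pinto [5] turned this reduction into rates of metastability. A stronger type of information is a bound on fluctuations [6]. Let $\mathrm{Fl}(\varepsilon)$ be the largest $k$ for which there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ with
$$\|x_{n_i}-x_{m_i}\|\ge\varepsilon,\quad i=1,\dots,k.$$
The *fluctuation exponent* of $\{x_n\}$ is $\limsup_{\varepsilon\to0}\log(1+\mathrm{Fl}(\varepsilon))/\log(1/\varepsilon)$.

Linear ergodic averages in Hilbert spaces have $O(\varepsilon^{-2})$ fluctuations [7]. Halpern's argument [8] gives the same bound for the implicit scheme with constant $f$, although regularization paths can have infinite length even in the plane [9]. For Galerkin solutions of nonsymmetric problems on nested subspaces, related estimates were obtained by Feischl [10], Gantumur [11], and Feischl and Niederkofler [12]. Their exponents depend on stability constants and not on the dimension.

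Here we study the role of the dimension. We show that in $\mathbb R^d$ the fluctuation exponent of (1.1) can be at least $cd^{1/3}$, whatever admissible controls are used. For the controls
$$\alpha_n=(n+1)^{-\rho},\quad\beta_n=\bar\beta,\quad r_n=r,\qquad\rho,\bar\beta\in(0,1),\ r\in(0,2\alpha),\tag{1.2}$$
we show that it never exceeds $c'\sqrt d$, however close $\beta$ is to $1$.

The letters $c,c'$ denote positive absolute constants, which may change between statements. Put $G=I-f$. A finite or infinite sequence $\{z_k\}$ is a *chain* if
$$\langle Gz_k,z_l-z_k\rangle\ge0,\quad k<l.$$
A real skew-symmetric matrix $V$ of order $N\ge2$ is *$K$-ordered* if $1\le V_{ij}\le K$ for $i<j$. On $\mathbb R^{2m}=(\mathbb R^2)^m$, let $J$ rotate each plane through $\pi/2$, and put $\omega(u,v)=\langle Ju,v\rangle$. Every skew-symmetric matrix of rank at most $2m$ has the form $V_{ij}=\omega(w_i,w_j)$ with $w_i\in\mathbb R^{2m}$. Finally, $\mathcal W_\alpha$ is the class of convex $C^\infty$ functions on $\mathbb R^d$ that attain their minimum and have a $\frac1\alpha$-Lipschitz gradient.

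We use four known facts.

**Lemma 1.1** [3, Theorem 2.4] *If $S=I$ and the controls are admissible, then (1.1) converges strongly to the unique $\bar x\in\Omega$ such that $\langle G\bar x,p-\bar x\rangle\ge0$ for all $p\in\Omega$.*

**Lemma 1.2** [13] *A $\frac1\alpha$-Lipschitz gradient of a convex function on $H$ is $\alpha$-inverse-strongly monotone.*

**Lemma 1.3** [14] *The average of $m$ independent random variables with values in $[-L,L]$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2L^2))$.*

**Lemma 1.4** (see [15]) *Let $X$ be an operator of finite rank and let $\|\cdot\|_1$ be the trace norm. Then $|\operatorname{tr}(XY)|\le\|X\|_1\|Y\|$ for bounded $Y$. If $\{P_l\}$ and $\{P_l'\}$ are finite families of orthogonal projections, each with mutually orthogonal ranges, then*
$$\sum_l\|P_lXP_l'\|_1=\Big\|\sum_lP_lXP_l'\Big\|_1\le\|X\|_1 .$$

The next lemma makes the algorithm follow a given chain.

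**Lemma 1.5** *Let $f$ be a contraction of $\mathbb R^d$, let $\{z_k\}$ be a bounded infinite chain, and let $\delta_k>0$. Fix $\alpha>0$, admissible controls, and $x_1$. There are $W\in\mathcal W_\alpha$ and $n_1<n_2<\cdots$ such that (1.1), with $C=\mathbb R^d$, $S=I$ and $(A,B)=(\nabla W,0)$, satisfies $\|x_{n_k}-z_k\|\le\delta_k$ for all $k$. The same statement holds with $(A,B)=(0,\nabla W)$.*

*Proof* Let $\varphi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $0<\varphi''\le1$ on $(0,1)$ and $\varphi''=0$ elsewhere. Put
$$\varphi_k(x)=\varphi\Big(\frac{\langle Gz_k,z_k-x\rangle}{1+\|Gz_k\|}\Big),\qquad W_k=\sum_{i\le k}a_i\varphi_i,\qquad W=\sum_{i\ge1}a_i\varphi_i .$$
We choose $0<a_i\le2^{-i}/\alpha$ inductively, starting from $a_1=1/(2\alpha)$.

The function $W_k$ is nonnegative and vanishes at $z_k$. Its minimizers are therefore the points $x$ with $\langle Gz_i,x-z_i\rangle\ge0$ for all $i\le k$. By Lemmas 1.1 and 1.2, the sequence generated with $W_k$ converges to $z_k$. Choose $n_k>n_{k-1}$, where $n_0=0$, such that its $n_k$th term is within $\delta_k/2$ of $z_k$. Then put
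$$a_{k+1}=2^{-k-1}\alpha^{-1}\min\{1,\delta_1/(4n_1),\dots,\delta_k/(4n_k)\}.$$

Each derivative of $\varphi$ of positive order is bounded, so $W$ is smooth. It vanishes at every cluster point of $\{z_k\}$, and hence $W\in\mathcal W_\alpha$. Moreover, $\sup\|\nabla W-\nabla W_k\|\le\delta_k/(4\alpha n_k)$.

For either choice of $(A,B)$, a step of (1.1) is nonexpansive in $x_n$. Replacing $W_k$ by $W$ changes its result by at most $r_n\sup\|\nabla W-\nabla W_k\|\le\delta_k/(2n_k)$. Thus the $n_k$th terms of the two sequences differ by at most $\delta_k/2$. □

The last lemma is an instance of the standard sampling bound for approximate rank [16, 17]. We include a proof because we need the lengths of the vectors.

**Lemma 1.6** *For $N\ge2$ there are $m\le c\log^3N$ and $w_1,\dots,w_N\in\mathbb R^{2m}$ such that $\|w_i\|^2\le c\log N$ and $(\omega(w_i,w_j))$ is $4$-ordered.*

*Proof* For $v\in[1/N,1]$, summation by parts in the Fourier series of $(\pi-v)/2$ gives
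$$\Big|\sum_{\xi=1}^{16N}\frac{\sin\xi v}{\xi}-\frac{\pi-v}2\Big|\le\frac1{16N\sin(v/2)}<\frac15 .$$
Put $L=\sum_{\xi\le16N}1/\xi$ and $m=\lceil50L^2\log(2N)\rceil$. Draw $\xi_1,\dots,\xi_m$ independently from $\{1,\dots,16N\}$, giving $\xi$ probability $1/(L\xi)$.

By Lemma 1.3, with positive probability $\frac Lm\sum_k\sin\xi_kv$ is within $1/5$ of its mean for all $v=j/N$, $1\le j<N$. All these values then lie in $[1/2,2]$. Take
$$w_i=\sqrt{2L/m}\,\big(\cos(\xi_ki/N),\sin(\xi_ki/N)\big)_{k=1}^m .$$
Then $\|w_i\|^2=2L$ and $\omega(w_i,w_j)=\frac{2L}m\sum_k\sin(\xi_k(j-i)/N)\in[1,4]$ for $i<j$. □

## 2 Main results

Our first theorem turns one finite matrix into an orbit that fluctuates at every scale, at the cost of one extra dimension.

**Theorem 2.1** *Let $w_1,\dots,w_N\in\mathbb R^{2m}$ satisfy $\|w_i\|^2\le M$, and suppose that $V=(\omega(w_i,w_j))$ is $K$-ordered. There is a linear contraction $f$ of $\mathbb R^{2m+1}$, of norm $(1+(10M)^{-2})^{-1/2}$, with the following property. For every $\alpha>0$, all admissible controls and every $x_1$, there is $W\in\mathcal W_\alpha$ such that (1.1), with $C=\mathbb R^{2m+1}$, $S=I$, $A=\nabla W$ and $B=0$, satisfies*
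$$\liminf_{\varepsilon\to0}\frac{\log\mathrm{Fl}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\log N}{\log(12K)}.$$

*Proof* Put $\lambda=1/(12K)$. For an infinite word $a=(a_0,a_1,\dots)$ over $\{1,\dots,N\}$, define
$$w(a)=\sum_{k\ge0}\lambda^kw_{a_k},\qquad\tau(a)=-\sum_{0\le k<j}\lambda^{k+j}V_{a_ka_j},$$
and let $\Delta(a,a')=\tau(a')-\tau(a)+\omega(w(a),w(a'))$.

Suppose that $a$ precedes $a'$ lexicographically, with first difference at position $l$. Let $b,b'$ be their tails from that position, and put $u=\sum_{k<l}\lambda^kw_{a_k}$. Then
$$\begin{aligned}\omega(w(a),w(a'))&=\lambda^l\omega(u,w(b')-w(b))+\lambda^{2l}\omega(w(b),w(b')),\\ \tau(a')-\tau(a)&=-\lambda^l\omega(u,w(b')-w(b))+\lambda^{2l}(\tau(b')-\tau(b)).\end{aligned}$$
Hence $\Delta(a,a')=\lambda^{2l}\Delta(b,b')$. Since $(1-\lambda)^{-2}-1\le3\lambda$, we have
$$|\omega(w(b),w(b'))-V_{b_0b_0'}|\le3K\lambda,\qquad|\tau(b)|+|\tau(b')|\le3K\lambda .$$
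As $V_{b_0b_0'}\ge1$, it follows that
$$\Delta(a,a')\ge\tfrac12\lambda^{2l}.\tag{2.1}$$
Also $\|w(b')-w(b)\|\le2\sqrt M/(1-\lambda)$, while
$$\omega(w_{b_0},w(b')-w(b))\ge1-\frac{2K\lambda}{1-\lambda}\ge\frac12 .$$
Therefore
$$\frac{\lambda^{2l}}{4M}\le\|w(a')-w(a)\|^2\le5M\lambda^{2l}.\tag{2.2}$$

Put $\kappa=1/(10M)$ and define $f=I-G$ on $\mathbb R^{2m}\times\mathbb R$ by
$$G(w,h)=\frac\kappa{1+\kappa^2}(\kappa w+Jw,\ \kappa h).$$
Then $f(w,h)=(1+\kappa^2)^{-1}(w-\kappa Jw,h)$, so $\|f\|=(1+\kappa^2)^{-1/2}$. For a large number $h_0$, set
$$z(a)=(w(a),h(a)),\qquad h(a)=\big(h_0^2+2\tau(a)/\kappa-\|w(a)\|^2\big)^{1/2}.$$
The quantity $\lambda^{-l}|h(a')^2-h(a)^2|$ is bounded independently of $a,a'$ and $h_0$. We can thus fix $h_0$ so large that $|h(a')-h(a)|^2\le5M\lambda^{2l}$ for all pairs. Since $\kappa\|z(a)\|^2/2-\tau(a)$ is constant, (2.1) and (2.2) give
$$\frac{1+\kappa^2}\kappa\langle Gz(a),z(a')-z(a)\rangle=\Delta(a,a')-\frac\kappa2\|z(a')-z(a)\|^2\ge\Big(\frac12-5M\kappa\Big)\lambda^{2l}=0.$$
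So every increasing sequence of words yields a bounded chain.

For $j\ge1$, let the $j$th block consist of all words formed by $j$ copies of the letter $N$, then the letter $1$, then $j^2$ arbitrary letters, and then the letter $1$ forever. List the blocks in turn, each in lexicographic order. The resulting sequence is increasing.

Put $\varepsilon_j=\lambda^{j^2+j}/(4\sqrt M)$. By (2.2), the $N^{j^2}$ points of the $j$th block are at mutual distance at least $2\varepsilon_j$. Apply Lemma 1.5 with tolerance $\varepsilon_j/2$ on that block. We obtain $\mathrm{Fl}(\varepsilon)\ge N^{j^2}-1$ for $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. Since $\log(1/\varepsilon_{j+1})\sim j^2\log(12K)$, the assertion follows. □

Combining Theorem 2.1 with Lemma 1.6 gives our lower bound.

**Corollary 2.2** *For every $d\ge1$ and $\beta\in(0,1)$ there is a linear $\beta$-contractive mapping $f$ of $\mathbb R^d$ with the following property. For every $\alpha>0$, all admissible controls and every $x_1$, there is $W\in\mathcal W_\alpha$ such that (1.1), with $C=\mathbb R^d$, $S=I$, $A=\nabla W$ and $B=0$, satisfies*
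$$\mathrm{Fl}(\varepsilon)\ge\varepsilon^{-c\min\{d^{1/3},\,(1-\beta)^{-1/2}\}}\quad\text{for all sufficiently small }\varepsilon.\tag{2.3}$$

*Proof* Let $s$ be the minimum in (2.3). For $N\ge2$, Lemma 1.6 and Theorem 2.1 give the lower limit $\log N/\log48$. The dimension is at most $c_1\log^3N$ and $\|f\|\le1-1/(c_1\log^2N)$, where $c_1\ge1$ is absolute.

Take $N=\lfloor e^{s/c_1}\rfloor$. If $N\ge2$, then the dimension is at most $d$, $\|f\|\le\beta$, and $\log N\ge s/(2c_1)$. It remains to extend the chain and $f$ by zero coordinates before applying Lemma 1.5.

If $N<2$, then $s<c_1$. Take $f=0$ and $z_k=(2-1/\log(k+2))e$, with $e$ a unit vector. This is a chain, and
$$\|z_{k+1}-z_k\|\ge4\delta_k,\qquad\delta_k=\frac1{4(k+3)\log^2(k+3)}.$$
Lemma 1.5 gives a lower limit of at least $1$, which suffices. □

For an upper bound we must show that $K$-ordered matrices of low rank are small. The usual trace norm argument gives $\log N\le cK\sqrt q$ in rank $q$. In our application $K$ is a power of $1/\varepsilon$, so we need logarithmic dependence on $K$.

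For a probability vector $\mu$ on $\{1,\dots,N\}$, regard $V$ as the kernel of an integral operator on $L^2(\mu)$. Let $T(\mu)$ be its trace norm and $\sigma(\mu)$ its operator norm.

**Theorem 2.3** *Let $V$ be a $K$-ordered matrix of order $N$ and rank $q$.*

(i) *We have $\log N\le c\sqrt q\,\log(2qK)$.*

(ii) *If $\Gamma\ge1$ and $T(\mu)\le\Gamma\big(\sigma(\mu)+\sum_{i,j}\mu_i\mu_j|V_{ij}|\big)$ for every $\mu$, then $\log N\le c\,\Gamma\log(2\Gamma K)$.*

*Proof* **Step 1. Splitting a measure.** For a mixture $\mu=\sum_l\pi_l\mu^l$ of probability vectors,
$$\sum_l\pi_lT(\mu^l)\le T(\mu).\tag{2.4}$$
Indeed, give the pair $(l,i)$ mass $\pi_l\mu_i^l$. The kernel $V$ on this space has trace norm $T(\mu)$, and Lemma 1.4 applies to its diagonal blocks. This argument works for any kernel.

Next, every $\mu$ is a mixture of at most $16$ probability vectors such that
$$\sum_l\pi_lT(\mu^l)\le T(\mu)-\sigma(\mu).\tag{2.5}$$
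To see this, use the normal form of a skew-symmetric operator to write, on the support of $\mu$,
$$V_{ij}=\sigma(\mu)(\phi_i\psi_j-\psi_i\phi_j)+V'_{ij}.$$
Here $\phi,\psi$ are orthonormal in $L^2(\mu)$, and $V'$ has trace norm $T(\mu)-2\sigma(\mu)$. Divide the plane into $16$ equal sectors, and condition $\mu$ on the sector containing $(\phi_i,\psi_i)$.

The kernel $\phi_i\psi_j-\psi_i\phi_j$ is invariant under rotations of the plane. Rotating the bisector of the $l$th sector to the first axis shows that its trace norm on $L^2(\mu^l)$ is at most $2\sin(\pi/16)\int(\phi^2+\psi^2)\,d\mu^l$. The weighted average of these bounds is $4\sin(\pi/16)<1$. Applying (2.4) to $V'$ proves (2.5).

**Step 2. An extremal measure.** Choose $q$ rows of $V$ spanning a parallelepiped of maximal volume. By Cramer's rule, row $i$ is a combination of them with coefficient vector $v_i\in[-1,1]^q$. By skew-symmetry, $V_{ij}=v_i^\top Zv_j$, where $Z$ is the corresponding principal submatrix of $V$. Put
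$$\Sigma_\mu=\sum_i\mu_iv_iv_i^\top,\qquad\eta=\frac1{8q^3K},\qquad\operatorname{Ent}(\mu)=-\sum_i\mu_i\log\mu_i .$$
Let $(\theta,\Lambda)=(q^{-1/2},200^2\sqrt q)$ in case (i), and $(\theta,\Lambda)=(0,100\Gamma)$ in case (ii). From now on, $\mu$ is a minimizer of the continuous function
$$\Phi(\mu)=\theta\log\det(I+\eta^{-2}\Sigma_\mu)+\Lambda\log(1+T(\mu))-\operatorname{Ent}(\mu).$$
The first two terms are concave and nonnegative. Write $F=1+T(\mu)$. Our aim is to show that $T(\mu)<1/2$.

Let $\mu=\sum_{l=1}^n\pi_l\mu^l$ be any mixture, and split each component as in (2.5). There are at most $16n$ pieces, so their average entropy is at least $\operatorname{Ent}(\mu)-\log(16n)$. Minimality, concavity and (2.4) give
$$0\le\Lambda\log\Big(1-\frac1F\sum_l\pi_l\sigma(\mu^l)\Big)+\log(16n).$$
Consequently,
$$\sum_l\pi_l\sigma(\mu^l)\le\frac F\Lambda\log(16n).\tag{2.6}$$

**Step 3. Using the order.** Let $i(t)$ be a nondecreasing function on $[0,1)$ with distribution $\mu$. Write $V(s,t)=V_{i(s)i(t)}$, so that $V(s,t)\ge0$ for $s<t$. For $k\ge0$, let $D_k$ be the union of the sets $I^-\times I^+$, where $I$ runs over the dyadic intervals of length $2^{-k}$ and $I^-,I^+$ are its left and right halves. The sets $D_k$ partition $\{s<t\}$.

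Let $\mu^I$ be the distribution of $i(t)$ on $I$. The kernel $V$ has operator norm $2^{-k}\sigma(\mu^I)$ on $L^2(I)$. By (2.6), these norms sum to at most $(k+4)F/\Lambda$ over the intervals of length $2^{-k}$. Hence, for $g\in L^2[0,1)$,
$$\iint_{D_k}V\le2^{-k}(k+4)\frac F\Lambda,\qquad\Big|\iint_{D_k}V(s,t)g(s)\Big|\le2^{-k/2}(k+4)\frac F\Lambda\|g\|_2\le\frac{4F}\Lambda\|g\|_2.\tag{2.7}$$
The second estimate also holds with $g(t)$ in place of $g(s)$.

In particular, $\iint|V|\le20F/\Lambda$, and (2.6) gives $\sigma(\mu)\le4F/\Lambda$. In case (ii) it follows that $T(\mu)\le0.24F$, so $T(\mu)<1/2$. Steps 4 and 5 concern case (i).

**Step 4. Second variation.** Put
$$u_i=(\eta^2I+\Sigma_\mu)^{-1/2}v_i,\qquad X_i=u_iu_i^\top,\qquad\bar X=\sum_i\mu_iX_i .$$
Then $0\preceq\bar X\preceq I$. If $\sum_i\mu_ih_i=0$, average $\Phi$ over the two probability vect $(1\pm\delta h)\mu$ and expand to second order in $\delta$. Minimality and the concavity of $\log(1+T)$ give
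$$\theta\Big\|\sum_i\mu_ih_iX_i\Big\|_{\rm HS}^2\le\sum_i\mu_ih_i^2,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Write $u(t)=u_{i(t)}$ and $X(t)=X_{i(t)}$. It follows that the operator
$$Lh=\int_0^1h(t)(X(t)-\bar X)\,dt,\qquad h\in L^2[0,1),$$
satisfies $\|L\|^2\le1/\theta=\sqrt q$. The function $g(t)=\|u(t)\|^2$ equals $\operatorname{tr}\bar X+(L^*I)(t)$, so $\|g\|_2\le2q$.

Let $O$ be any orthogonal matrix, and put $U(s,t)=u(s)^\top Ou(t)$. Then $U(s,t)^2=\langle X(s),OX(t)O^\top\rangle_{\rm HS}$. Expanding about $\bar X$ gives
$$U(s,t)^2\le Y(s,t)+g(s)+g(t),\qquad Y(s,t)=\langle X(s)-\bar X,\,O(X(t)-\bar X)O^\top\rangle_{\rm HS}.$$
The kernel $Y$ has operator norm at most $\|L\|^2$. By Lemma 1.4, the kernel $V\mathbf 1_{D_k}$ has trace norm at most $T(\mu)$. Since $V\ge0$ on $D_k$, we obtain from (2.7)
$$\iint_{D_k}VU^2\le\sqrt q\,T(\mu)+\frac{16qF}\Lambda\le2\sqrt q\,F.\tag{2.8}$$
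Replacing $O$ by $O^\top$ gives the same estimate for $U(t,s)$.

**Step 5. Bounding the trace norm.** Put $\Sigma=\Sigma_\mu$ and $Q=\Sigma(\eta^2I+\Sigma)^{-1/2}$. We have
$$T(\mu)=\|\Sigma^{1/2}Z\Sigma^{1/2}\|_1,\qquad\iint VU=\operatorname{tr}\big((QZQ)^\top O\big).$$
Moreover, $\|Q-\Sigma^{1/2}\|\le\eta$, $\|Q\|\le\|\Sigma^{1/2}\|\le\sqrt q$, and $\|Z\|_1\le q^2K$. Thus $\|QZQ\|_1\ge T(\mu)-1/4$.

Choose $O$ so that $\iint VU=\|QZQ\|_1$. Apply the Cauchy–Schwarz inequality on each $D_k$ and on its reflection. By (2.7) and (2.8),
$$T(\mu)-\frac14\le2\sum_{k\ge0}\Big(2^{-k}(k+4)\frac F\Lambda\Big)^{1/2}(2\sqrt q\,F)^{1/2}\le26\Big(\frac{\sqrt q}\Lambda\Big)^{1/2}F=0.13F.$$
So $T(\mu)<1/2$ in case (i) as well.

**Step 6. Comparison with the uniform measure.** Since $|V_{ij}|\ge1$ for $i\ne j$, the Hilbert–Schmidt norm gives $T(\mu)^2\ge1-\sum_i\mu_i^2$. Hence some $\mu_i$ exceeds $3/4$, and
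$$\Phi(\mu)\ge-\operatorname{Ent}(\mu)\ge-\log2-\tfrac14\log N.$$
For the uniform measure $\nu$,
$$\Phi(\mu)\le\Phi(\nu)\le\theta q\log(1+q\eta^{-2})+\Lambda\log(1+T(\nu))-\log N .$$
Finally, $T(\nu)\le\sqrt qK$ in case (i) and $T(\nu)\le2\Gamma K$ in case (ii). Both assertions follow. □

We now return to the algorithm, with general $C$, $S$, $A$, $B$ and $f$.

**Theorem 2.4** *Let $H=\mathbb R^d$, and let $\{x_n\}$ be generated by (1.1) with the controls (1.2). Let $p\in\Omega$ and $R\ge\max\{\|x_1-p\|,\|f(p)-p\|\}$. Then*
$$\mathrm{Fl}(\varepsilon)\le c_*\,\varepsilon^{-c\min\{d^{1/2},\,(1-\beta)^{-1/2}\}},\quad0<\varepsilon<1,$$
*where $c$ is absolute and $c_*$ depends only on $d,\beta,\rho,\bar\beta$ and $R$.*

*Proof* Implied constants below depend only on $d,\beta,\rho,\bar\beta,R$. The mapping $P=S(I+rB)^{-1}(I-rA)$ is a nonexpansive self-mapping of $C$ that fixes $p$. For $t\in(0,1)$, let $z(t)\in C$ be the fixed point of the contraction $(tf+P)/(1+t)$. Thus
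$$(I-P)z(t)+tGz(t)=0.$$
All the points $x_n$ and $z(t)$ lie within $R/(1-\beta)$ of $p$, so $G$ is uniformly bounded on them.

Let $t>t'$, $z=z(t)$ and $z'=z(t')$. The monotonicity of $I-P$ yields
$$(t-t')\langle Gz,z'-z\rangle\ge t'\langle Gz'-Gz,z'-z\rangle\ge t'(1-\beta)\|z'-z\|^2 .$$
Hence $\{z(\alpha_n)\}$ is a chain, and $\|z(\alpha_{n+1})-z(\alpha_n)\|=O(1/n)$.

We next compare this chain with the orbit. We have $x_{n+1}=\Psi_{\alpha_n}(x_n)$, where
$$\Psi_t(x)=\bar\beta x+(1-\bar\beta)P(x-tGx)$$
is $(1-\gamma t)$-Lipschitz with $\gamma=(1-\bar\beta)(1-\beta)$. The point $v(t)=Pz(t)=z(t)+tGz(t)$ satisfies
$$\|\Psi_t(v(t))-v(t)\|\le t\|Gz(t)-Gv(t)\|=O(t^2).$$
Put $e_n=\|x_n-v(\alpha_n)\|$ and $d_n=\|x_{n+1}-x_n\|$. Then
$$e_{n+1}\le(1-\gamma\alpha_n)e_n+O(\alpha_n^2+1/n),\qquad d_{n+1}\le(1-\gamma\alpha_{n+1})d_n+O(\alpha_n/n).$$
Since $1/n=o(\alpha_n)$, induction gives
$$\|x_n-z(\alpha_n)\|=O(n^{-\min\{\rho,1-\rho\}}),\qquad\|x_{n+1}-x_n\|=O(1/n).$$

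Choose $n_\varepsilon$, bounded by a power of $1/\varepsilon$ times a constant, such that $\|x_n-z(\alpha_n)\|\le\varepsilon/4$ for $n\ge n_\varepsilon$. The orbit up to $n_\varepsilon$ has length $O(\log(2/\varepsilon))$. So only $O(\varepsilon^{-1}\log(2/\varepsilon))$ jumps start before $n_\varepsilon$.

Let $(m_i,n_i)$, $1\le i\le N$, be the remaining jumps, and assume $N\ge2$. Put $\zeta_i=z(\alpha_{m_i})$ and $\zeta_i'=z(\alpha_{n_i})$. For $i<j$, the chain property gives
$$(1-\beta)\frac{\varepsilon^2}4\le(1-\beta)\|\zeta_i'-\zeta_i\|^2\le\langle G\zeta_i',\zeta_i'-\zeta_i\rangle\le\langle G\zeta_i',\zeta_j-\zeta_i\rangle=O(\|\zeta_j-\zeta_i\|).$$
Write $g_i=G\zeta_i$ and consider the skew-symmetric matrix
$$V_{ij}=\langle g_i+g_j,\zeta_j-\zeta_i\rangle .$$
Its entries are $O(1)$ and its rank is at most $2d+2$. For $i<j$,
$$V_{ij}\ge\langle g_j-g_i,\zeta_j-\zeta_i\rangle\ge(1-\beta)\|\zeta_j-\zeta_i\|^2.\tag{2.9}$$
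A positive multiple of $V$ is therefore $K$-ordered with $K=O(\varepsilon^{-4})$. Theorem 2.3(i) gives $N=O(\varepsilon^{-c\sqrt d})$.

For the other bound, fix $\mu$, and let $\tilde g,\tilde\zeta$ be $g,\zeta$ minus their $\mu$-means. Since $f$ is $\beta$-contractive,
$$2\langle g_j-g_i,\zeta_j-\zeta_i\rangle\ge\|g_j-g_i\|^2+(1-\beta^2)\|\zeta_j-\zeta_i\|^2 .$$
Averaging and using (2.9), we find that
$$\sum_{i,j}\mu_i\mu_j|V_{ij}|\ge2\sqrt{1-\beta^2}\,\|\tilde g\|_{L^2(\mu)}\|\tilde\zeta\|_{L^2(\mu)} .$$
The compression of $V$ to the mean-zero functions has kernel $\langle\tilde g_i,\tilde\zeta_j\rangle-\langle\tilde\zeta_i,\tilde g_j\rangle$. Its trace norm is at most $2\|\tilde g\|_{L^2(\mu)}\|\tilde\zeta\|_{L^2(\mu)}$. It differs from $V$ by two operators of rank at most one and norm at most $\sigma(\mu)$. Thus Theorem 2.3(ii) applies with $\Gamma=2(1-\beta)^{-1/2}$, and this completes the proof. □

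Fix $\alpha$ and the controls (1.2). Let $E(d,\beta)$ be the supremum of the fluctuation exponents of (1.1) over all problems in $\mathbb R^d$ with $\beta$-contractive $f$. Put $E(d)=\sup_\beta E(d,\beta)$. Corollary 2.2 and Theorem 2.4 give the following result.

**Corollary 2.5** *For all $d\ge1$,*
$$c\,d^{1/3}\le E(d)\le c'd^{1/2}.$$
*If $d\ge(1-\beta)^{-3/2}$, then $c(1-\beta)^{-1/2}\le E(d,\beta)\le c'(1-\beta)^{-1/2}$.*

**Remark 2.6** We compare these results with earlier work.

(i) Theorems 2.1, 2.4, 3.6 and 3.7 of [3] cannot be supplemented by a bound $\mathrm{Fl}(\varepsilon)=O(\varepsilon^{-p})$ with an absolute exponent $p$. This remains so in finite dimensions, for linear $f$ and smooth objectives, and with an implied constant depending on the whole problem.

(ii) If $f\equiv u$, every chain satisfies $\|z_l-z_k\|^2\le\|z_l-u\|^2-\|z_k-u\|^2$, as in [8]. The proof of Theorem 2.4 then gives $\mathrm{Fl}(\varepsilon)=O(\varepsilon^{-2})$ under (1.2). Replacing $f$ by the constant $f(\bar x)$, as in [4], preserves the limit $\bar x$. In our examples it lowers the exponent from at least $cd^{1/3}$ to at most $2$.

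(iii) Prescribing a path through nested convex sets is a familiar device; see [9]. The points $(w(a),\tau(a))$ form a self-similar set in a Heisenberg group. Estimates (2.1) and (2.2) give a cone condition of the kind that Antonelli and Young [18] studied in the first Heisenberg group.

(iv) Theorem 2.3(i) is in the spirit of the square-root bounds for the log-rank problem [19, 20]. The trade of entropy against covariance in its proof is related to Eldan's measure decompositions [21].

## 3 Applications

In this section we consider equilibrium problems and the approximate rank.

For a bifunction $\mathcal F$ on $\mathbb R^d\times\mathbb R^d$, the equilibrium problem asks for $x$ with $\mathcal F(x,y)\ge0$ for all $y$. Its resolvent $T_r$ sends $x$ to the point $z$ such that
$$\mathcal F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in\mathbb R^d .$$

**Theorem 3.1** *Let $d$, $\beta$ and $f$ be as in Corollary 2.2. Let $\alpha_n,\beta_n\in(0,1)$ satisfy* (a) *and* (b)*, let $\{r_n\}$ lie in a compact subset of $(0,\infty)$, and fix $x_1$. There is a smooth monotone bifunction, convex in its second variable and having an equilibrium, for which*
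$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big)$$
*satisfies (2.3).*

*Proof* Choose $\alpha>\sup_nr_n$. Repeat the proof of Corollary 2.2 with the choice $(A,B)=(0,\nabla W)$ in Lemma 1.5. For $\mathcal F(x,y)=W(y)-W(x)$ we have $T_r=(I+r\nabla W)^{-1}$. □

The quantity $E(d)$ is equivalent to an extremal quantity for matrices. For $q\ge2$, let $\mathcal G(q)$ be the supremum of $\log N/\log(2K)$ over all $K\ge1$ and all $K$-ordered matrices of order $N$ and rank at most $q$.

**Theorem 3.2** *For $d\ge3$,*
$$\tfrac14\,\mathcal G(d-1)\le E(d)\le4\,\mathcal G(2d+2).$$
*In particular, every $K$-ordered matrix of order $N$ has rank at least $c\,(\log N/\log(2K))^2$.*

*Proof* The first inequality follows from Theorem 2.1, since $12K\le(2K)^4$. In the proof of Theorem 2.4, the number of late jumps is at most $(2K)^{\mathcal G(2d+2)}$ with $K=O(\varepsilon^{-4})$. The early jumps contribute exponent at most $1$, and $\mathcal G(2)\ge1$. This proves the second inequality. Finally, $\mathcal G(q)\le4E(q+1)\le c'\sqrt q$ by Corollary 2.5. □

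The greater-than matrix of order $N$ has entries $1$ for $i\le j$ and $-1$ for $i>j$. Its approximate rank $\varrho(N)$ is the least rank of a real matrix that differs from it by at most $1/2$ in each entry. Factorization norms give $c\log^2N\le\varrho(N)\le c'\log^3N$ (see [16, 17]), and we know of no better exponents.

**Theorem 3.3** *For $N\ge2$, we have $E(2\varrho(N)+1)\ge\log N/\log36$.*

*Proof* If $X$ is an approximating matrix of rank $\varrho(N)$, then $X-X^\top$ is $3$-ordered and has rank at most $2\varrho(N)$. Apply Theorem 2.1. □

Thus lowering the exponent $1/2$ in Corollary 2.5 would raise the exponent $2$ in the lower bound for $\varrho(N)$. Likewise, lowering the exponent $3$ in the upper bound for $\varrho(N)$ would raise our exponent $1/3$.

## 4 Conclusions

For every admissible choice of controls, the viscosity splitting algorithm of [3] has orbits in $\mathbb R^d$ with fluctuation exponent at least $cd^{1/3}$. For the controls (1.2), the exponent is at most $c'd^{1/2}$, and its worst-case value has order $(1-\beta)^{-1/2}$ once $d\ge(1-\beta)^{-3/2}$. We have not determined the exact order of $E(d)$, and our upper bound does not cover other control sequences.

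## References

1. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
2. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964-979 (1979)
3. Zhang, Y: Some results on a viscosity splitting algorithm in Hilbert spaces. J. Inequal. Appl. **2015**, Article ID 2 (2015)
4. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
5. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
6. Kohlenbach, U, Safarik, P: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Log. **165**, 266-304 (2014)
7. Jones, RL, Ostrovskii, IV, Rosenblatt, JM: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. **16**, 267-305 (1996)
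8. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
9. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553-603 (2022)
10. Feischl, M: Inf-sup stability implies quasi-orthogonality. Math. Comput. **91**, 2059-2094 (2022)
11. Gantumur, T: Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265 (2026)
12. Feischl, M, Niederkofler, D: Quasi-orthogonality is a geometric property. arXiv:2611.25919 (2026)
13. Baillon, JB, Haddad, G: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr. J. Math. **26**, 137-150 (1977)
14. Hoeffding, W: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13-30 (1963)
15. Bhatia, R: Matrix Analysis. Springer, New York (1997)
16. Lee, T, Shraibman, A: An approximation algorithm for approximation rank. In: Proc. 24th IEEE Conference on Computational Complexity (2009)
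17. Alon, N, Lee, T, Shraibman, A, Vempala, S: The approximate rank of a matrix and its algorithmic applications. In: Proc. 45th ACM Symposium on Theory of Computing (2013)
18. Antonelli, G, Young, R: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
19. Lovett, S: Communication is bounded by root of rank. J. ACM **63**, Article 1 (2016)
20. Sudakov, B, Tomon, I: Matrix discrepancy and the log-rank conjecture. Preprint (2023)
21. Eldan, R: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields **176**, 737-755 (2020)
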